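# Which Transformers Are Destined to Oversmooth? An Invariant Cone Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention averages tokens, and deep Transformers are often said to oversmooth for this reason. Dovonon, Bronstein and Kusner showed that, for one head with fixed attention, the outcome depends on the eigenvalues of the value weights. They left open multiple heads, changing attention, normalization, feed-forward layers and rates. We determine which weights force oversmoothing whatever the attention does. For a generic repeated multi-head block with linear feed-forward layers and normalization gains, there are exactly two possibilities. If the branch matrices share an invariant cone, up to a common sign, all uniformly positive attention oversmooths exponentially fast. If they do not, some positive attention preserves the differences between any prescribed number of tokens at infinite depth. The proof rests on an exact formula for the fastest growth of token differences that attention can produce. This formula also gives the sharp stability threshold of a collapsed state in a full nonlinear Post-LN Transformer. Finally, whether given weights force oversmoothing is undecidable, even for positive semidefinite heads. Hence no computable spectral criterion extends the single-head one.

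## 1 Introduction

The tokens of a deep Transformer often become similar to one another. The usual explanation is that attention matrices are positive and row-stochastic, and so act as low-pass filters (Dong et al., 2021; Wang et al., 2022). Dovonon et al. (2024) showed that this explanation omits the weights. With one head and fixed attention, positive eigenvalues of the value-projection matrix produce smoothing, while negative eigenvalues can prevent it. Since attention changes with the data, they sought conditions on the weights alone. Their method diagonalizes a single Kronecker product, and it stops working when a block contains weights that do not commute.

Which weights, then, oversmooth under every attention pattern? We give four answers.

- **The rate.** The worst-case growth rate of token differences equals the growth rate of the total norm of all paths through the network (Theorem 1).
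- **The dichotomy.** Generic weights force oversmoothing if and only if they share an invariant cone, up to sign. Otherwise attention alone can preserve the input indefinitely (Theorems 2 and 3).
- **Full blocks.** The same rate decides whether a collapsed state is stable under softmax attention, layer normalization and a nonlinear feed-forward layer (Theorem 4).
- **Undecidability.** No algorithm decides whether given weights force oversmoothing, even within the "smoothing" parameterization of Dovonon et al. (Theorem 5).

The dichotomy is a converse to the Perron–Frobenius argument behind the low-pass explanation. Positive attention forces smoothing only when the weights are also positive with respect to some ordering of feature space.

## 2 Background & Related Work

### 2.1 The Transformer Update

Let $X_\ell\in\mathbb R^{n\times d}$, with $d\ge2$, have rows $x_{1,\ell},\dots,x_{n,\ell}$. We study the $m$-head update

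$$x_{i,\ell}=M_0\,x_{i,\ell-1}+\sum_{h=1}^m M_h\sum_{j=1}^n (A_{h,\ell})_{ij}\,x_{j,\ell-1},\tag{1}$$

where each $A_{h,\ell}$ is row-stochastic. The *branch matrices* are $M_0=W$ for the residual connection and $M_h=WH_h$ for head $h$. Here $H_h$ is the head's value-projection product, including any Pre-LN gain, and $W$ collects the linear feed-forward sublayer and any Post-LN gains. This is the multi-head form of the updates that Dovonon et al. leave open, with biases omitted. Nonlinear sublayers are treated in Section 3.5.

A block is *plain* if $W=I$. We write $M=\sum_{h\ge0}M_h$ and $H=\sum_{h\ge1}H_h$. The symbols $|\cdot|$, $\|\cdot\|$ and $\rho(\cdot)$ denote the Euclidean norm, operator norm and spectral radius.

We speak of *$\tau$-attention* if any two rows of each $A_{h,\ell}$ are within total variation distance $\tau$. Positive attention that is fixed or periodic in $\ell$ is $\tau$-attention for some $\tau<1$. So is softmax attention with bounded logits. Conversely, every positive stochastic matrix $A$ is a softmax with position biases $\log A_{ij}$.

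### 2.2 What Does It Mean to Be Destined to Oversmooth?

Put $\mathrm{LFC}[X]=\frac1n\mathbf 1\mathbf 1^\top X$ and $\mathrm{HFC}[X]=X-\mathrm{LFC}[X]$. We use the three notions compared by Dovonon et al.

**Definition 1.** A trajectory has

- *input convergence* if $\|\mathrm{HFC}[X_\ell]\|/\|\mathrm{LFC}[X_\ell]\|\to0$;
- *angle convergence* if all pairwise cosines between tokens tend to $1$;
- *rank collapse* if its effective rank tends to $1$, or equivalently if its singular values satisfy $\sigma_2(X_\ell)/\sigma_1(X_\ell)\to0$.

Each notion implies the next.

**Definition 2.** The weights are *destined to oversmooth* if, for every $n$, every $\tau<1$ and every prescribed sequence of $\tau$-attention, almost every input has input convergence.

A null set must be excluded. For example, uniform attention in a plain block leaves every mean-zero input unchanged.

### 2.3 The Theory So Far

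**Conditions for collapse.** Dong et al. (2021) introduced the decomposition of an attention network into paths and proved collapse without residual connections. Wu et al. (2023) used the joint spectral radius of attention matrices to prove oversmoothing in graph networks, and Wu et al. (2024) treated masks and normalization. Deidda et al. (2025) derived rank collapse for nonnegative weights from nonlinear Perron–Frobenius theory. These conditions are sufficient, but do not characterize collapse. Input-dependent attention has been analyzed under spectral or symmetry assumptions (Geshkovski et al., 2023; Kuehn and Yoon, 2026). For several heads without position biases, Li and Altafini (2026) show that consensus is governed by the sum of the heads.

**Avoiding collapse.** Roth and Liebig (2023) observed that sums of Kronecker products can escape rank collapse. Súkeník et al. (2026) construct value matrices that counteract averaging, and Imaizumi et al. (2026) show that positional information can prevent collapse in a mean-field model. We take the weights as given and ask whether any attention can save them. To our knowledge, no necessary and sufficient condition was known for noncommuting branches.

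**Matrix theory.** Our path radius is, up to normalization, the $1$-radius of Jia (1995) and Protasov (1997). Protasov (2010) characterized common invariant cones through this radius and proved that their existence is undecidable for general integer matrices. Lemma 3 is a version of his criterion. The new ingredients are the realization of this radius by positive attention despite the residual connection, the constructions that preserve the input, and undecidability for positive semidefinite matrices.

## 3 Which Weights Always Oversmooth?

### 3.1 Preliminaries

Write $\operatorname{diam}X=\max_{i,j}|x_i-x_j|$. For fixed $n$, this is comparable to $\|\mathrm{HFC}[X]\|$. The update satisfies

$$x_{i,\ell}=Mx_{i,\ell-1}+O(\operatorname{diam}X_{\ell-1}),\tag{2}$$

with a constant depending only on the weights. Thus the common part of the tokens naturally grows at rate $\rho(M)$. We need the competing rate for their differences.

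For a finite family $\mathcal N=(N_a)$ and a word $\omega=h_1\cdots h_L$, put $N_\omega=N_{h_1}\cdots N_{h_L}$.

**Definition 3 (Path radius).** Let $S_L=\sum_{|\omega|=L}\|N_\omega\|$ and

$$\rho_1(\mathcal N)=\lim_{L\to\infty}S_L^{1/L},\qquad r(\tau)=\rho_1(M_0,\tau M_1,\dots,\tau M_m).$$

Submultiplicativity shows that the limit exists and that $S_L\ge\rho_1^L$. Also $r(\tau)\ge\tau r(1)\ge\tau\rho(M)$. For a plain block with heads $\mathcal H=(H_1,\dots,H_m)$, the binomial theorem gives

$$r(\tau)=1+\tau\rho_1(\mathcal H).\tag{3}$$

All proofs are in the Appendix.

### 3.2 The Rate

The results of this subsection hold for arbitrary weights. Fix $0<\tau<1$, and put $N_0=M_0$ and $N_h=\tau M_h$ for $h\ge1$.

**Lemma 1.** Over all context lengths, inputs and $\tau$-attention, the best constant $C$ in $\operatorname{diam}X_L\le C\operatorname{diam}X_0$ is

$$\max_{|p|=1}\sum_{|\omega|=L}|N_\omega^\top p|.$$

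This also holds for layer-dependent weights, with each factor of $N_\omega$ taken from its own layer.

The context attaining this bound grows with $L$. The next theorem shows that one finite context can sustain nearly the same growth forever.

**Theorem 1.** Under $\tau$-attention, which may depend on the tokens in any way,

$$\limsup_{\ell\to\infty}\,(\operatorname{diam}X_\ell)^{1/\ell}\le r(\tau).$$

For every $\varepsilon>0$, there are $n$ and positive periodic $\tau$-attention such that $\lim_\ell(\operatorname{diam}X_\ell)^{1/\ell}>r(\tau)-\varepsilon$ for almost every input. For a plain block, this attention can be the same in every layer.

**Corollary 1.** If $r(\tau)<\rho(M)$, every prescribed sequence of $\tau$-attention gives input convergence for almost every input. If $r(\tau)>\rho(M)$, some positive periodic $\tau$-attention prevents it for almost every input. For plain blocks, fixed attention suffices.

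For one head, $\rho_1(\mathcal H)=\rho(H)$. A plain single-head block with positive eigenvalues is therefore destined to oversmooth, in agreement with Dovonon et al. With several heads, paths can cancel in $M^L$, and attention can undo those cancellations.

### 3.3 The Features

Call a family *spanning* if its products of some fixed length span $\mathbb R^{d\times d}$.

**Assumption 1.** The family $(M_0,\dots,M_m)$ is spanning, and $M_1,\dots,M_m$ have no common nonzero kernel vector.

This holds for almost every block with $m\ge2$ heads of dimension $d/m$, plain or not. In fact the heads alone are then spanning (Appendix A.3).

A cone is *proper* if it is closed and convex, has nonempty interior and contains no line. A family *shares a cone* if all its members map one proper cone into itself.

**Theorem 2.** Under Assumption 1, the weights are destined to oversmooth if and only if $(M_0,\dots,M_m)$ or $(-M_0,\dots,-M_m)$ shares a cone. More precisely:

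**(1)** Suppose there is such a cone $K$. Then $M$ has a simple, strictly dominant real eigenvalue $\lambda$, with eigenvector $v\in\operatorname{int}K$. For each $\tau<1$ there are $C$ and $\theta<1$, independent of $n$, such that every trajectory under $\tau$-attention satisfies

$$|\lambda^{-\ell}x_{i,\ell}-sv|\le C\theta^\ell\max_j|x_{j,0}|\qquad\text{for all }i,\ell,$$

for some scalar $s$. For prescribed attention, $s\ne0$ off a hyperplane of inputs. For input-dependent attention, $s>0$ whenever all input tokens lie in $\operatorname{int}K$.

**(2)** Suppose there is no such cone. For every $k\ge d$ and $\varepsilon>0$, there are $n>k$, positive attention of some period $p$, a number $\gamma>0$ and a matrix $\Lambda$ with $\|\Lambda-I\|<\varepsilon$, with the following properties. Every input has $\|X_{jp}\|=O(\gamma^j)$. Every padded input $(x_1,\dots,x_k,x_*,\dots,x_*)$ has

$$\gamma^{-j}(x_{i,jp}-x_{n,jp})\longrightarrow\Lambda(x_i-x_*)\qquad(i\le k).$$

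For almost every input in $\mathbb R^{n\times d}$, $\liminf_j\sigma_d(X_{jp})/\sigma_1(X_{jp})>0$, so all three notions of oversmoothing fail.

In particular, under Assumption 1, replacing input convergence in Definition 2 by either weaker notion selects the same weights.

### 3.4 When Oversmoothing Happens Under Fixed Attention

For plain blocks, attention does not have to change with depth.

**Theorem 3.** Consider a plain block whose heads $\mathcal H$ are spanning. Exactly one of the following holds.

**(1)** $\mathcal H$ shares a cone. Then all fixed positive attention gives input convergence for almost every input.

**(2)** $-\mathcal H$ shares a cone. Then some fixed positive attention on two tokens gives $\|\mathrm{HFC}\|/\|\mathrm{LFC}\|\to\infty$ for almost every input.

**(3)** Neither shares a cone. Then $\rho_1(\mathcal H)>\rho(H)$. For every $k\ge d$ and every $\tau$ with $\rho(H)/\rho_1(\mathcal H)<\tau<1$, there are $n>k$, fixed positive $\tau$-attention and scalars $g_\ell>0$ such that every padded input satisfies

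$$x_{i,\ell}-x_{n,\ell}=g_\ell\,(x_i-x_*)\qquad\text{for all }i\le k\text{ and all }\ell.$$

Moreover, $X_\ell/g_\ell$ converges for every input, and the limit has rank $d$ for almost every input.

The first two cases extend the smoothing and sharpening regimes of Dovonon et al. In the third, the geometry of the $k$ input tokens survives exactly, at every layer.

### 3.5 On Nonlinear Normalization & Feed-Forward Layers

A Post-LN block with a smooth activation has the form

$$x_i'=\Phi(x_i,y_{i,1},\dots,y_{i,m}),\qquad y_{i,h}=\sum_j\operatorname{softmax}_j\!\big(x_i^\top B_hx_j+b^{h,\ell}_{ij}\big)\,x_j.$$

Let $u=\Phi(u,\dots,u)$ be a collapsed state, with $\Phi$ of class $C^2$ nearby. Define $M_0,\dots,M_m$ as the partial Jacobians of $\Phi$ there. Call the position biases *$\tau$-biases* if $\operatorname{softmax}(b^{h,\ell})$ is $\tau$-attention.

**Theorem 4.** Fix any query-key matrices $B_h$ and $0<\tau<1$.

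**(1)** If $\rho(M)<1$ and $r(\tau)<1$, there is $\delta>0$ such that, for every $n$ and all $\tau$-biases, inputs with $\max_i|x_i-u|<\delta$ converge exponentially to the collapsed state.

**(2)** If $\rho(M)\le1<r(\tau)$, there are $n$, periodic $\tau$-biases and $\varepsilon>0$ such that some inputs arbitrarily close to the collapsed state reach diameter at least $\varepsilon$.

Normalization can change the answer. Let $E_1,\dots,E_m$ be the coordinate projections onto the heads, corresponding to identity value and projection matrices, and let $\eta>0$. The plain block $H_h=\eta E_h$ has $r(\tau)=1+\tau\eta<\rho(M)$, so it is destined to oversmooth.

Now normalize each output to unit length, and take $u$ with $|E_hu|^2=1/m$. With $P=I-uu^\top$, the Jacobians are $P/(1+\eta)$ and $\eta PE_h/(1+\eta)$. Since $E_aPE_bu=(\delta_{ab}-1/m)E_au$, we get

$$r(\tau)\ge\frac{1+\tau\eta(2-2/m)}{1+\eta}.$$

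For $m\ge3$ and $\tau>m/(2m-2)$, attention can therefore destabilize this collapsed state.

## 4 Can a Parameterization Guarantee Smoothing?

For several heads, the smoothing parameterization of Dovonon et al. makes each $H_h$ positive semidefinite. This does not force oversmoothing.

For example, let $H_h=u_hu_h^\top$ for three unit vectors at angles of $120^\circ$ in the plane. The heads are spanning, $H=\frac32I$ and $S_L=3\cdot2^{L-1}$. Hence Theorem 3(3) applies for $\tau>3/4$. The mechanism is visible on the six tokens $\pm u_h$. If head $h$ of token $x$ attends to $\operatorname{sign}(u_h^\top x)u_h$, this hexagon grows by a factor of $3$ per layer. A constant input grows by only $5/2$.

No effective test separates such examples from those that do oversmooth.

**Theorem 5.** No algorithm takes integer matrices $V_1,\dots,V_{14}$ and decides whether the plain block $H_h=V_hV_h^\top$ is destined to oversmooth. This remains true if Definition 2 is restricted to fixed positive attention.

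**A certificate.** A negative answer can nevertheless have a short certificate.

**Proposition 1.** Suppose $M$ has a simple, strictly dominant real eigenvalue $\lambda$ with $|\lambda|>\rho(M_0)$. Let $v,w$ be right and left eigenvectors with $w^\top v=1$. If a word $\omega$ with $j$ nonzero letters satisfies

$$\lambda^{-|\omega|}w^\top M_\omega v<0,$$

then some positive periodic attention on $j+3$ tokens prevents input convergence for almost every input.

If also $j+3\le d$ and $M_0,M$ are invertible, this attention can be chosen so that, for almost every input, it is produced by softmax without position biases. The query-key matrices have rank at most $j+3$ and depend on the layer and the input.

**Initialization.** With many heads, even nearly uniform attention can prevent oversmoothing.

**Corollary 2.** Let $U,V$ be independent Haar orthogonal matrices, split into $m\ge2$ column blocks of width $d/m$. Consider the plain block $H_h=\eta U_hV_h^\top$ with $\eta>0$. Almost surely, it is not destined to oversmooth. For fixed $m,\eta,\tau$, with probability tending to $1$ as $d\to\infty$,

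$$r(\tau)<\rho(M)\ \text{ if }\ \tau<\frac1{\sqrt m},\qquad r(\tau)>\rho(M)\ \text{ if }\ \tau>\frac2{\sqrt m-1}.$$

**The sign of the gains.** Negating a Post-LN gain negates every branch matrix, which leaves the criterion of Theorem 2 unchanged. Negating the Pre-LN gain of a plain block exchanges cases (1) and (2) of Theorem 3. This agrees with the asymmetry that Dovonon et al. observed experimentally.

## 5 Discussion

For generic blocks of the form (1), a common invariant cone is the only reason that oversmoothing can be inevitable. The path radius gives the exact worst-case rate. Theorem 5 shows that no computable eigenvalue condition can replace these criteria.

The results have limits. Apart from Lemma 1, they concern weights shared across layers. The global dichotomy treats feed-forward layers and normalization as linear maps, and the nonlinear theorem is local. The constructions that preserve the input use tuned position biases and possibly very long contexts. We do not show that training finds them. Proposition 1 suggests a way to investigate this, by measuring the signs of short paths in trained models.

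# Appendix

## A Proofs

### A.1 Two routings

Call a configuration *constant* if all its tokens are equal. Update (1) preserves constant configurations, so it acts on the quotient by them. On this quotient, $\operatorname{diam}$ is a norm.

For any stochastic matrices $R_h$, the matrices

$$A_h=\tau R_h+(1-\tau)\mathbf 1\mathbf 1^\top/n$$

are positive $\tau$-attention. On the quotient, the update with $(M_h,A_h)$ equals the update with $(N_h,R_h)$, where $N_0=M_0$ and $N_h=\tau M_h$. We may therefore design the $R_h$ and allow zero entries. Head $h$ of token $i$ *reads* token $j$ if $(R_h)_{ij}=1$.

A head can also read a token with a coefficient $c$, in either of two ways.

- *Coefficients in $[0,1]$.* Add a reference token $*$ that always reads itself, and measure all tokens relative to it. Put weight $c$ on the source and $1-c$ on $*$.
- *Roots of unity.* Take copies of all tokens indexed by $a\in\mathbb Z_q$, with $q\ge2$. Restrict the complexified update to configurations $x_{(i,a)}=\zeta^ay_i$, where $\zeta=e^{2\pi\mathrm i/q}$. Reading from copy $a+b$ gives the coefficient $\zeta^b$. This invariant subspace contains no nonzero constant, so its eigenvalues are eigenvalues on the quotient.

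**The butterfly.** We use the wiring of the fast Fourier transform. A *bank* consists of tokens indexed by $\nu\in\mathbb Z_{m+1}^{L-1}$, with root $0$. A *round* has $L$ layers, labelled $L,\dots,1$ in the order applied. In layer $L$, head $h$ of token $\nu$ reads a source token with coefficient $c_{\nu h}$. In layer $t<L$, it reads token $\nu+he_t$. The residual connection plays the role of $h=0$.

If the bank starts at $z$ and the source at $s$, then token $\mu$ ends at

$$\sum_\nu N_\nu\Big(N_0z_{\mu+\nu}+\sum_{h\ge1}c_{(\mu+\nu)h}N_hs\Big).$$

Write the final bank as $Qz+F(c)s$, and let $\pi$ extract the root. Then

$$\pi F(c)=\sum_\nu\sum_{h\ge1}c_{\nu h}N_\nu N_h.\tag{4}$$

The operator $Q$ does not depend on $c$. In the maximum norm over tokens, $\|Q\|,\|F(c)\|\le S_L$.

**The tree.** For a plain block, index tokens by the words $\nu$ of length less than $L$ in $\{1,\dots,m\}$. The empty word is the root. Head $h$ of $\nu$ reads $\nu h$ if $|\nu|<L-1$, and otherwise reads the root with coefficient $c_{\nu h}$. This routing is the same in every layer.

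The update is $I+S$, where $S$ moves level $t$ to level $t-1$ modulo $L$. On the root level,

$$S^L=\sum_{|\omega|=L}c_\omega\tau^LH_\omega.\tag{5}$$

Multiplying level $t$ by $\xi^t$, where $\xi^L=1$, shows that $S$ is similar to $\xi S$. Thus every $L$-th root of an eigenvalue of (5) is an eigenvalue of $S$.

### A.2 The rate

**Proof of Lemma 1.** Let $D_\ell(p)=\max_{i,j}p^\top(x_{i,\ell}-x_{j,\ell})$. Two probability vectors within total variation distance $\tau$ give averages of a function that differ by at most $\tau$ times its range. Therefore

$$D_\ell(p)\le\sum_{h\ge0}D_{\ell-1}(N_h^\top p).$$

Iterating and using $D_0(q)\le|q|\operatorname{diam}X_0$ proves the upper bound.

For equality, use tokens $(\omega,\pm)$ with $\omega\in\mathbb Z_{m+1}^L$. In the layer labelled $t$, let head $h$ of $(\omega,\pm)$ read $(\omega+he_t,\pm)$. Start $(\omega,\pm)$ at $\pm\frac12u_\omega$, where the unit vector $u_\omega$ satisfies $p^\top N_\omega u_\omega=|N_\omega^\top p|$. The initial diameter is $1$. The final difference between $(0,+)$ and $(0,-)$ is $\sum_\omega N_\omega u_\omega$, whose inner product with $p$ is the required sum. ∎

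**Proof of Theorem 1.** Lemma 1 gives the upper bound. For periodic attention, the growth of almost every input per period is the spectral radius of the period map on the quotient. Uniform attention gives rate $\rho(M_0)$, so assume $r:=r(\tau)>\rho(M_0)$.

Put the $N_h$ simultaneously in block triangular form over $\mathbb C$, with irreducible diagonal blocks. Some diagonal family $\tilde N$ has path radius $r$. Indeed, each term in the expansion of a product changes diagonal block at most $d-1$ times, and there are only polynomially many choices for these changes.

By Burnside's theorem, the products $\tilde N_\alpha$ of length at most some $\kappa$ span the full matrix algebra. Hence

$$\|B\|\le C\sum_{|\alpha|\le\kappa}|\operatorname{tr}(B\tilde N_\alpha)|\qquad\text{for all }B.$$

Setting $T_L=\sum_{|\omega|=L}|\operatorname{tr}\tilde N_\omega|$, we obtain $r^L\le C(T_L+\dots+T_{L+\kappa})$.

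Let $T_L'$ be the part of $T_L$ from words ending in a nonzero letter. Cyclic invariance of the trace gives $T_L\le d\rho(M_0)^L+LT_L'$. Thus $\limsup_L(T_L')^{1/L}\ge r$.

Use one butterfly bank, with its own root as the source. Choose $|c_\omega|=1$ so that $c_\omega\operatorname{tr}\tilde N_\omega\ge0$. By (4), $P=F(c)\pi$ satisfies $\rho(P)\ge T_L'/d$.

It remains to handle the residual term $Q$. Replacing $c$ by $zc$, with $|z|=1$, makes the period map $zP+Q$. For every $j$,

$$\operatorname{tr}P^j=\int_{|z|=1}z^{-j}\operatorname{tr}(zP+Q)^j\,\frac{|dz|}{2\pi}.$$

Since $\limsup_j|\operatorname{tr}P^j|^{1/j}=\rho(P)$, some $z$ has $\rho(zP+Q)\ge\rho(P)$. Approximate the coefficients $zc_\omega$ by roots of unity. By continuity of the spectral radius, we achieve rates arbitrarily close to, or above, $(T_L'/d)^{1/L}$. This proves the periodic claim.

For a plain block, apply the trace argument to $\tau\mathcal H$ and use the tree. Along a subsequence of $L$, the matrix (5) has an eigenvalue of modulus at least $(\tau\rho_1(\mathcal H)-o(1))^L$. One of its $L$-th roots has argument at most $\pi/L$ in absolute value. Hence $\rho(I+S)\ge1+\tau\rho_1(\mathcal H)-o(1)$, and (3) finishes the proof. ∎

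**Proof of Corollary 1.** Suppose $r(\tau)<\rho(M)$. Take $w\ne0$ with $w^\top M=\lambda w^\top$ and $|\lambda|=\rho(M)$. By (2) and Lemma 1, $\lambda^{-\ell}w^\top x_{1,\ell}$ converges. Its limit is linear in the input and is nonzero on some constant input. Almost every input therefore has $|x_{1,\ell}|\ge c\rho(M)^\ell$ eventually, while $\operatorname{diam}X_\ell=o(\rho(M)^\ell)$.

Conversely, input convergence turns (2) into $x_{1,\ell}=Mx_{1,\ell-1}+o(|x_{1,\ell-1}|)$. This forces $\limsup\|X_\ell\|^{1/\ell}\le\rho(M)$. If $r(\tau)>\rho(M)$, the attention of Theorem 1 violates this bound almost everywhere. ∎

### A.3 Spanning families

We first check genericity. Write $H_h=U_hV_h^\top$, with $U,V$ invertible, and put $G_{ab}=V_a^\top U_b$. The heads are spanning if, for all $a,b$, the products of these blocks along walks of some fixed length from $a$ to $b$ span all square matrices of size $d/m$.

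For a given length, this condition fails on an algebraic set, so one example suffices. Take $G_{21},G_{22}$ to be invertible generators of the matrix algebra, and all other blocks to be $I$. The loops at $1$ include $I$, $G_{21}$ and $G_{22}G_{21}$. They generate the algebra, and the identity loop equalizes lengths. Genericity with a feed-forward layer follows because $W=I$ is an example.

If products of length $\kappa$ span, so do products of every greater length, because the ranges of the matrices together span $\mathbb R^d$.

Parts (a) and (b) of the next lemma are standard (Feng and Käenmäki, 2011; Protasov, 1997).

**Lemma 2.** Let $(N_a)$ be spanning, with path radius $r$ and sum $N$.

(a) We have $r>0$ and $S_L\le Cr^L$.

(b) Some norm on $\mathbb C^d$ satisfies $\sum_a|N_ax|_*=r|x|_*$.

(c) If $\rho(N)<r$, there is $c>0$ such that, for all large $L$, every real $B$ with $\|B\|\le cr^L$ equals $\sum_{|\omega|=L}c_\omega N_\omega$ for some $c_\omega\in[0,1]$.

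*Proof.* Let products of length $\kappa$ span. By compactness, there is $c>0$ such that all real $P,Q$ satisfy

$$\sum_{|\alpha|=\kappa}\|PN_\alpha Q\|\ge c\|P\|\|Q\|,\qquad \sum_{|\alpha|=\kappa}|\operatorname{tr}(PN_\alpha)|\ge c\|P\|.\tag{6}$$

The first inequality gives $S_{L+L'+\kappa}\ge cS_LS_{L'}$. Iteration yields $r^{L+\kappa}\ge cS_L$, which proves (a).

For (b), let $|x|_*$ be a fixed Banach limit of $r^{-L}\sum_{|\omega|=L}|N_\omega x|$. It is finite by (a) and positive definite by (6). Linearity and shift invariance of the Banach limit give the identity.

For (c), write $\omega=\alpha\nu\beta$ with $|\alpha|=|\beta|=\kappa$. Applying both parts of (6) gives

$$\sum_{|\omega|=L}|\operatorname{tr}(PN_\omega)|\ge c^2\|P\|r^{L-2\kappa}.$$

The support function of the compact convex set $\{\sum c_\omega N_\omega:c_\omega\in[0,1]\}$ is

$$\sum_\omega\big(\operatorname{tr}(PN_\omega)\big)_+=\tfrac12\sum_\omega|\operatorname{tr}(PN_\omega)|+\tfrac12\operatorname{tr}(PN^L).$$

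Since $\rho(N)<r$, this is at least $c'r^L\|P\|$ for large $L$. The set therefore contains a ball of the claimed size. ∎

Under Assumption 1, $r(\tau)$ is strictly increasing on $[0,1]$. To see this, take the norm in (b) for a parameter $\tau>0$. The kernel assumption gives $\sum_{h\ge1}|M_hx|_*\ge c|x|_*$. For $\tau'<\tau$,

$$|M_0x|_*+\tau'\sum_{h\ge1}|M_hx|_*\le\big(r(\tau)-c(\tau-\tau')\big)|x|_*.$$

Iterating proves $r(\tau')<r(\tau)$. In particular, $\rho(M_0)=r(0)<r(\tau)$.

**Lemma 3 (after Protasov, 2010).** A spanning family with sum $N$ has $\rho_1=\rho(N)$ if and only if $(\sigma N_a)$ shares a cone for some $\sigma\in\{\pm1\}$. In that case, $\sigma\rho(N)$ is a simple, strictly dominant eigenvalue of $N$, with an eigenvector in the interior of the cone.

*Proof.* Suppose the family shares a cone $K$, after absorbing the sign. For $0\ne x\in K$, the vectors $N_\alpha x$ with $|\alpha|=\kappa$ lie in $K$ and span $\mathbb R^d$. Their sum $N^\kappa x$ is therefore interior to $K$.

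The Perron–Frobenius theorem for cones (Vandergraft, 1968) says that such an $N$ has $\rho(N)$ as a simple, strictly dominant eigenvalue, with right and left eigenvectors $v,w$ interior to $K$ and its dual. By compactness, every $B$ preserving $K$ satisfies $\|B\|\le Cw^\top Bv$. Hence $S_L\le Cw^\top N^Lv$, and $\rho_1=\rho(N)$.

Conversely, scale so that $\rho_1=\rho(N)=1$. Take $Nv=\lambda v$ with $v\ne0$ and $|\lambda|=1$. Choose a complex linear functional $\phi$ with $\phi(v)=|v|_*$ and $|\phi(x)|\le|x|_*$. For every $L$,

$$\sum_{|\omega|=L}\lambda^{-L}\phi(N_\omega v)=|v|_*=\sum_{|\omega|=L}|N_\omega v|_*.$$

So $\lambda^{-L}\phi(N_\omega v)=|N_\omega v|_*$ term by term.

For $L=\kappa$ and $L=\kappa+1$, the identity is a real combination of the $N_\omega$. Thus $\lambda^\kappa$ and $\lambda^{\kappa+1}$ are real, so $\lambda=\pm1$. We may therefore repeat the argument with a real $v$.

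The closed convex cone generated by all $\lambda^{-|\omega|}N_\omega v$ is invariant under each $\lambda N_a$ and spans $\mathbb R^d$. It contains no line, because $\phi(x)=|x|_*$ on it. ∎

### A.4 The dichotomy

**Proof of Theorem 2(1).** Lemma 3 and strict monotonicity give $r(\tau)<r(1)=|\lambda|$. Divide all branch matrices by $\lambda$.

By Lemma 1, the diameter now decays geometrically, uniformly in $n$ and the attention. Also $M^j$ converges geometrically to the projection $vw^\top$. Summing the errors in (2) proves the stated estimate.

For prescribed attention, $s$ is linear in the input and equals $1$ on the constant input $v$. If all input tokens are interior to $K$, then $x_{i,0}-cv\in K$ for some $c>0$. Every update preserves this property, so $s\ge c$. ∎

**Proof of Theorem 2(2).** Lemma 3 gives $r(1)>\rho(M)$. Choose $\tau<1$ close enough to $1$ that $r=r(\tau)$ exceeds both $\rho(M)$ and $\rho(\sum_hN_h)$. Recall that also $r>\rho(N_0)$.

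*Step 1: a round can apply any small matrix.* The kernel assumption gives matrices $C_h$ with $\sum_{h\ge1}C_hN_h=I$. Apply Lemma 2(c), at length $L-1$, to each $r^LBC_h$. By (4), for all large $L$ and all $B$ in a fixed ball around $0$, we can choose coefficients in $[0,1]$ with $r^{-L}\pi F(c)=B$.

Fix a simplex $\Delta$ in this ball whose interior contains $\beta I$ for some $\beta>0$. Choose coefficients at its vertices and interpolate. This gives an affine family $F_B=r^{-L}F(c(B))$ with

$$\pi F_B=B,\qquad\|F_B\|\le C\qquad(B\in\Delta).$$

By Lemma 2(a), $C$ is independent of $L$, as are all constants below.

*Step 2: suppress the old contents of the banks.* Give each of the $k$ input tokens two banks, and place that token at the root of the first. Add one reference token, with index $n$.

In each round, one bank runs the butterfly with the root of the other as its source. The other bank is idle: all its heads read the reference token. The second bank is active first, and the roles alternate, so the period is $p=2L$.

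Let $y$ be the bank about to be idle and $z$ the bank about to be active. After dividing by $r^L$ and exchanging names, a round acts by

$$(y,z)\mapsto\big(F_B\pi y+r^{-L}Qz,\ r^{-L}N_0^Ly\big).$$

Choose $\theta<1$ with $\rho(N_0)/r<\theta^2$. Put $\delta=\theta^L$, and use $z/\delta$ as the second coordinate. The map becomes

$$T_B=F_B\pi+E,\qquad\|E\|\le C\delta,$$

where $E$ does not depend on $B$. Here $F_B$ takes values in the first bank and $\pi$ reads its root.

*Step 3: remove the drift exactly.* For large $L$, the continuous map

$$B\mapsto\beta I-\pi E(\beta-E)^{-1}F_B$$

takes $\Delta$ into a $C\delta$-neighborhood of $\beta I$, and hence into $\Delta$. By Brouwer's theorem it has a fixed point $B$. Then $Z=(\beta-E)^{-1}F_B$ satisfies

$$\pi Z=I,\qquad T_BZ=\beta Z,\qquad\|Z\|\le C.$$

Write the state as $Zs+g$ with $\pi g=0$. A round gives

$$s'=\beta s+\pi Eg,\qquad g'=(I-Z\pi)Eg.$$

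Consequently, as the number $j$ of rounds grows, $\beta^{-j}g_j\to0$ and $\beta^{-j}s_j\to s_0+O(\delta\|g_0\|)$.

For a padded input, $s_0=x_i-x_*$, and $g_0$ is linear in $s_0$ with $\|g_0\|\le C|s_0|$. The limit is therefore $\Lambda s_0$, with the same $\Lambda$ for every $i$ and $\|\Lambda-I\|\le C\delta$.

*Step 4: conclude.* Put $\gamma=(\beta r^L)^2$. Take $L$ large enough that $\|\Lambda-I\|<\min(\varepsilon,1)$ and $\gamma>\rho(M)^{p}$. All token differences at layer $jp$ are $O(\gamma^j)$, so (2) gives $\|X_{jp}\|=O(\gamma^j)$.

The limit of the $k$ rescaled root differences is a linear function of the input. It maps onto $\mathbb R^{k\times d}$, because $\Lambda$ is invertible. It therefore has rank $d$ for almost every input, which gives the singular value bound. ∎

**Proof of Theorem 3.** By Lemma 3, the strictly dominant eigenvalue of $H$ is positive in case (1) and negative in case (2). The cases are thus exclusive. Case (1) follows from Theorem 2(1).

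In case (2), let every $R_h$ swap the two tokens. Their mean evolves by $I+H$ and their difference by $I-\tau H$. The number $-\rho(H)$ is an eigenvalue of $H$, and $\rho(H)$ is not. For $\tau$ near $1$, it follows that

$$\rho(I-\tau H)=1+\tau\rho(H)>\rho(I+H).$$

In case (3), Lemma 3 gives $\rho_1(\mathcal H)>\rho(H)$. Choose $\gamma$ with $\rho(H)<\gamma<\tau\rho_1(\mathcal H)$. By Lemma 2(c), for large $L$ there are coefficients in $[0,1]$ for which (5) equals $\gamma^LI$.

Make each of the $k$ input tokens the root of such a tree, and add a reference token. For a padded input, only the roots are initially nonzero relative to the reference. Hence $(I+S)^\ell$ multiplies each root by

$$g_\ell=\sum_{j\ge0}\binom{\ell}{jL}\gamma^{jL}=\frac1L\sum_{\xi^L=1}(1+\xi\gamma)^\ell\sim\frac{(1+\gamma)^\ell}{L}.$$

Every level reaches the root in fewer than $L$ applications of $S$, so $S^{2L}=\gamma^LS^L$. Thus $1+\gamma$ is a semisimple, strictly dominant eigenvalue of $I+S$, and all differences divided by $g_\ell$ converge. Since $1+\gamma>\rho(I+H)$, the reference token divided by $g_\ell$ converges too. The rank claim follows as in Step 4. ∎

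### A.5 Nonlinear blocks

**Proof of Theorem 4.** We linearize at the collapsed state, as in the master stability method of Pecora and Carroll (1998).

Let $e=\max_i|x_i-u|$ be small. The content logits are constant up to $O(e)$. Each attention weight therefore differs from that of $\operatorname{softmax}(b^{h,\ell})$ by a factor $1+O(e)$. Since rows sum to $1$, the deviations $x_i-u$ obey (1) with attention $\operatorname{softmax}(b^{h,\ell})$, up to an error $O(e^2)$. This error is uniform in $n$ and the biases.

In case (1), Lemma 1 and (2) give an $L$, independent of $n$ and the attention, such that any $L$ consecutive linear layers reduce $e$ by a factor of at least $4$. For small $e$, the nonlinear layers then reduce it by a factor of at least $2$.

In case (2), take the logarithms of the attention from Theorem 1 as biases. The derivative of the period map has an eigenvalue outside the closed unit disk. The corresponding unstable subspace contains no nonzero constant configuration, since $\rho(M)\le1$.

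The unstable manifold theorem (Hirsch et al., 1977, §5) gives a local manifold tangent to this subspace, each point of which has a backward orbit converging to the fixed point. By tangency, it contains a nonconstant configuration. The backward orbit of that configuration supplies the required inputs. ∎

### A.6 Undecidability

**Proof of Theorem 5.** Post's correspondence problem asks whether some nonempty sequence of given word pairs has equal first and second concatenations. It is undecidable for five pairs (Neary, 2015).

We use the usual matrix encoding. Read words over $\{1,2\}$ as base-three integers $p,q$. Appending a pair is an integer linear map on $(p,q,1)$. Tensor squares and direct sums then give integer matrices $T_1,\dots,T_5$ and integer vectors $a,b$ with

$$a^\top T_\omega b=(p-q)^2-\mathbf 1_{\{\omega\ne\emptyset\}}.$$

It is therefore undecidable whether all these numbers are nonnegative. We embed this question in a symmetric matrix. Symmetry also permits backward steps, whose contributions must be made harmless.

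*Step 1: the matrix.* Take a directed graph with the thirteen vertices $s,t,o$ and $i',i''$ for $1\le i\le5$. Its edges are

$$s\to o,\qquad o\to t,\qquad o\to i'\to i''\to o.$$

Label $o\to i'$ by $T_i$ and every other edge by $I$. Directed walks from $s$ to $t$ carry exactly the products $T_\omega$. Add a fourteenth vertex $\star$.

Choose an integer $\kappa\ge\max(1,|a|,|b|,\|T_1\|,\dots,\|T_5\|)$, and put

$$C=\begin{pmatrix}1&0&1\\0&1&1\\0&0&0\end{pmatrix}.$$

Define a symmetric block matrix $G$, with a one-dimensional block at $\star$, as follows. For an edge $x\to y$ with label $T$, set $G_{xy}=T\oplus\kappa C$. Also set

$$G_{\star s}=(a^\top,\kappa e_1^\top),\qquad G_{\star t}=(b^\top,\kappa e_2^\top).$$

Reverse blocks are transposes, and all other off-diagonal blocks are zero. Set $G_{xx}=cI$ for $x\ne\star$ and $G_{\star\star}=R$. Choose integers $c,R$ so that $G$ is strictly diagonally dominant and $R>\max_{x\ne\star}\sum_y\|G_{xy}\|$.

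Such a matrix is positive definite. It is also a nonnegative integer combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. We can thus compute an integer $V$ of full column rank with $G=V^\top V$. Its column blocks $V_x$ define the fourteen heads $H_x=V_xV_x^\top$.

*Step 2: the signs of excursions.* An *excursion* is a walk from $\star$ to $\star$ with no intermediate visit to $\star$. Its weight is the scalar product of the blocks along it. Steps that stay at a vertex contribute positive factors, so discard them when determining signs.

An excursion with $j\ge2$ remaining steps has weight $\alpha+\kappa^j\beta$. Here $\alpha$ comes from the first summands, and $|\alpha|\le\kappa^j$. The nonnegative integer $\beta$ is an entry of a product of copies of $C$ and $C^\top$. There are three cases, up to reversal.

- If the excursion leaves and returns through the same vertex, then $\beta\ge1$, since $C_{11}=C_{22}=1$.
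- If it runs from $s$ to $t$ and uses a backward edge, then $\beta\ge1$. Indeed, its first edge from $s$ is forward, so the product contains a factor $CC^\top$, and $(CC^\top)_{12}=1$.
- If it is a directed walk from $s$ to $t$, then $\beta=0$, since every power of $C$ has $(1,2)$ entry zero. Its weight is $a^\top T_\omega b$.

Reversal preserves weight. Hence all excursions have nonnegative weight exactly when all $a^\top T_\omega b$ are nonnegative.

*Step 3: the two radii.* Include staying steps again, and count the loop at $\star$ as an excursion. For $z\ge R$, define

$$f(z)=\sum_e\operatorname{wt}(e)z^{-|e|},\qquad\bar f(z)=\sum_e|\operatorname{wt}(e)|z^{-|e|}.$$

Both series converge absolutely by the choice of $R$. The number $\lambda=\rho(H)=\lambda_{\max}(G)$ is at least $R$. Taking the Schur complement at $\star$ gives $f(\lambda)=1$.

The function $\bar f$ decreases strictly from $\bar f(R)\ge1$ to $0$. Let $\bar\lambda\ge R$ solve $\bar f(\bar\lambda)=1$. The absolute weights of all walks from $\star$ to $\star$ have generating function $\sum_j\bar f(z)^j$, so their growth rate is $\bar\lambda$.

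Every other walk either avoids $\star$ or consists of such a walk with a prefix and suffix that avoid $\star$. Those parts grow at a rate below $R$. Since each $V_x$ has full column rank, $\|H_\omega\|$ is comparable to the norm of the corresponding block product. Therefore $\rho_1(\mathcal H)=\bar\lambda$.

If no excursion is negative, then $\bar\lambda=\lambda$, and $r(\tau)=1+\tau\lambda<\rho(M)$ for all $\tau<1$. If some excursion is negative, then $\bar f(\lambda)>1$, so $\bar\lambda>\lambda$ and $r(\tau)>\rho(M)$ for $\tau$ near $1$. Corollary 1 completes the reduction, for both varying and fixed attention. ∎

### A.7 Certificates and initialization

**Proof of Proposition 1.** Scale so that $\lambda=1$, and put $\mu=w^\top M_\omega v<0$. Use tokens $*,s,y_0,\dots,y_j$, initially with $\tau=1$. The token $*$ always reads itself. Let $c_*$ and $c_s$ be the values of $w^\top x$ at $*$ and $s$ at the start of a period. A period has three phases.

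1. For $T$ layers, $y_0$ reads $*$, while $s,y_1,\dots,y_j$ read $s$. Since $\rho(M_0)<1$, as $T\to\infty$ the tokens $*,y_0$ tend to $c_*v$ and the others tend to $c_sv$.
2. Run through the letters of $\omega$ from right to left, one per layer. All heads of $s,y_0,\dots,y_j$ read $s$, except that at the $i$-th nonzero letter $h$, head $h$ of $y_i$ reads $y_{i-1}$. In the limit, this phase ends with $y_j-s=(c_*-c_s)M_\omega v$.
3. For $T$ layers, all tokens other than $*$ read $y_j$. They tend to $(c_s+\mu(c_*-c_s))v$.

The limiting period map multiplies $c_s-c_*$ by $1-\mu>1$. An eigenvalue outside the unit disk therefore persists on the quotient for large finite $T$ and all sufficiently close positive attention. As in Corollary 1, input convergence fails almost everywhere.

Under the additional assumptions, $\det(X_\ell X_\ell^\top)$ is a polynomial in the input and the periodic attention. It is not identically zero, because uniform attention gives an invertible update. We can thus choose the attention so that almost every input has full row rank at every layer. With $X=X_{\ell-1}$, its pseudoinverse $X^+$ and an entrywise logarithm, set

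$$B_{h,\ell}=X^+(\log A_{h,\ell})(X^+)^\top.$$

Then $\operatorname{softmax}(XB_{h,\ell}X^\top)=A_{h,\ell}$. ∎

**Proof of Corollary 2.** Let $\mu=\max_{a,b}\|V_a^\top U_b\|$. Since $\sum_hH_h^\top H_h=\eta^2I$,

$$\sum_{|\omega|=L}\|H_\omega\|_F^2=d\eta^{2L}.$$

Also $\|H_\omega\|\le\eta^L\mu^{L-1}$. These facts and the Cauchy–Schwarz inequality give

$$\eta/\mu\le\rho_1(\mathcal H)\le\eta\sqrt m.$$

The matrix $H/\eta$ is Haar orthogonal. So $\rho(M)\le1+\eta$, and $\rho(M)\to1+\eta$ in probability because its eigenvalues equidistribute on the circle. By (3), $\tau<1/\sqrt m$ gives the first asymptotic claim, and $\tau>\mu$ gives $r(\tau)>\rho(M)$.

Almost surely $\mu<1$, because independent random subspaces of dimension $d/m\le d/2$ intersect trivially. Hence the block is not destined to oversmooth.

Finally, each $V_a^\top U_b$ has the law of $Z_1(Z^\top Z)^{-1/2}$, where $Z$ is a standard Gaussian $d\times(d/m)$ matrix and $Z_1$ is its top square block. The standard bounds

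$$\|Z_1\|\le(2+o(1))\sqrt{d/m},\qquad\sigma_{\min}(Z)\ge(1-o(1))\big(\sqrt d-\sqrt{d/m}\big)$$

hold with probability tending to $1$. They give $\mu\le2/(\sqrt m-1)+o(1)$. ∎
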